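# Tight Approximability Exponent for the Maximum Connected Submodular Functions with Mobile UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of an aerial network move, and the UAVs serving them must follow without losing contact with one another. We study the resulting offline problem on a general graph. A fleet of $K$ UAVs moves at bounded speed, occupies a connected subgraph at all times, and collects a monotone submodular utility $f_t$ in each time slot $t$. A fleet of speed $s$ is compared with the best fleet of the same size and speed $1$. For every fixed rational $s>1$, we give a deterministic polynomial-time $\exp\big(O((\log K)^{1/3}(\log\log K)^{2/3})\big)$-approximation. Unless NP has quasi-polynomial-time algorithms, the exponent $1/3$ cannot be lowered for any fixed speed, even for coverage functions. The static problem, in contrast, has an $O(\log K)$-approximation. We also locate the speed at which polylogarithmic ratios become possible: $\lceil\log K\rceil$ suffices, and under the same assumption $(\log K)^{1-\gamma}$ does not, for any fixed $\gamma\in(0,1)$.

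**Keywords:** Submodular optimization · Connectivity · Mobility · Approximation algorithms · Hardness of approximation

## 1 Introduction

Unmanned Aerial Vehicles (UAVs) can restore communication in a disaster area, provided that they form a connected network. Placing a limited fleet is modeled by the Maximum Connected Submodular function with Cardinality constraint (MCSC) problem: choose at most $K$ nodes that induce a connected subgraph and maximize a monotone submodular function. Gong, Wang, Lv and Yang [10] give an $O(\sqrt K)$-approximation for it. They close by asking for algorithms that handle moving users and UAV mobility.

We answer this question for the setting in which future utilities are known, and call the problem *Mobile MCSC*. The static analysis cuts one optimal tree into small subtrees. That argument breaks down under motion, because UAVs that share a subtree now may be far apart later. It turns out that mobility changes the approximability itself.

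We obtain bicriteria results that keep the fleet size at $K$ and relax the speed. They are summarized below, where $\gamma>0$ is any small constant and $\gamma'>0$ depends on $\gamma$. The last column assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

| Speed | Achieved in polynomial time | Impossible in quasi-polynomial time |
|---|---|---|
| $1$ | $K$ (trivial) | $\exp((\log K)^{1-\gamma})$ (Theorem 4) |
| fixed $s>1$ | $\exp((\log K)^{1/3+o(1)})$ (Theorem 2) | $\exp((\log K)^{1/3-\gamma})$ (Theorem 3) |
| $(\log K)^{1-\gamma}$ | | $\exp((\log K)^{\gamma'})$ (Theorem 3) |
| $\lceil\log K\rceil$ | $O(\log^{11}K)$ (Theorem 1) | |

The second row is the main result, and the first row explains why extra speed is needed.

The exponent $1/3$ comes from a balance. Group the fleet into nested teams with branching factor $b$. Keeping the teams connected costs a factor $b^{O(1)}$ in relay UAVs. Regrouping costs roughly a $1/\log b$ fraction of the utility on each of $\log K/\log b$ levels. The two losses meet at $\log b\approx(\log K)^{1/3}$.

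### 1.1 Related Work

Earlier work falls into two groups: static placement, and motion under connectivity constraints.

In the first group, Kuo et al. [14] gave an $O(\sqrt K)$-approximation for MCSC, whose constant is improved in [10]. Cervenjak et al. [5] obtained $O(r^\varepsilon)$ for fixed $\varepsilon$, where $r$ is the radius of an optimal tree. Belgi and Nutov [2] recently gave a polynomial-time logarithmic approximation for submodular orienteering. Applied to half of an Euler tour of the optimal tree, it gives $O(\log K)$ for MCSC. Ratios $O(h)$ for $h$-hop submodular functions appear in [10,17].

In the second group, Hollinger and Singh [12] plan for robots that reconnect periodically. Tateo et al. [16] and Charrier et al. [6] study the complexity of reachability and coverage for connected agents. Danilchenko et al. [8] maintain UAV placements as the set of users is updated. We know of no previous nontrivial approximation guarantee for a speed-limited fleet that stays connected under changing submodular utilities.

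Several ingredients of our proofs are borrowed. Speed augmentation comes from scheduling [13]. Our search is a recursive greedy algorithm [4,7], and we bound its running time by telescoping ball volumes, in the spirit of Bartal and Mendel [1]. Lemma 5 is a variant of the conditioning principle behind parallel repetition [15]. The harmonic sum in Lemma 6 is familiar from random partitions [3]. Composing Label Cover across scales goes back to Halperin and Krauthgamer [11]. The decomposition of a moving fleet and the lower-bound construction are, to our knowledge, new.

### 1.2 Organization

Section 2 defines the problem. Section 3 presents the algorithm and its guarantees, Section 4 proves the hardness results, and Section 5 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, hop distance $d$ and closed balls $B(v,r)$. For each *slot* $t\in\{0,\dots,T\}$ we have a value oracle for a normalized monotone submodular function $f_t:2^V\to\mathbb R_+$. Put $f_t=0$ for all other integers $t$. Polynomial time means polynomial in $n$ and $T$. We may assume $K\le n$. Logarithms are binary unless a base is shown.

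**Definition 1.** A *configuration* places $K$ UAVs on nodes, possibly several on one node, so that the occupied nodes induce a connected subgraph. A *plan* is a sequence of configurations $X(0),X(1),\dots$ in which each UAV crosses at most one edge per *move*. The initial configuration is chosen freely. The *value at speed* $s\ge1$ of a plan is
$$\sum_t f_t\big(X(\lfloor st\rfloor)\big),$$
where $f_t$ is applied to the occupied set.

Let $OPT$ be the largest value at speed $1$. An *$\alpha$-approximation at speed $s$* returns a plan whose value at speed $s$ is at least $OPT/\alpha$.

For $T=0$ this is the MCSC problem. Sending all UAVs along the best single trajectory, found by dynamic programming, is a $K$-approximation. We may therefore assume that $K$ is large.

Between slots $t\le t'$ there are $\mu=\lfloor st'\rfloor-\lfloor st\rfloor$ moves, and
$$\max\{t'-t,\ s(t'-t)-1\}\le\mu\le2s(t'-t).$$
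We say that $(u,t)$ *reaches* $(u',t')$ if $t\le t'$ and $d(u,u')\le\mu$. This relation is transitive.

For $P\subseteq V\times\mathbb Z$, define
$$F(P)=\sum_t f_t(\{v:(v,t)\in P\}),\qquad F(P\mid Y)=F(P\cup Y)-F(Y).$$
The function $F$ is monotone and submodular, and it is additive over disjoint sets of slots.

## 3 Approximating the Mobile MCSC Problem

### 3.1 The Algorithm

The algorithm has integer parameters $A\ge3$ and $J\ge1$. Let $b=A^{J+1}$, and let $L$ be the largest integer with $b^{L+4}\le K$. Our choices will satisfy $L\ge1$ and $b\ge2sL+1$. Put $r_0=0$ and
$$\tau_i=b^{i+2},\quad R_i=3s\tau_i\quad(i\ge0),\qquad\sigma_i=A\tau_{i-1},\quad r_i=3s\sigma_i\quad(i\ge1).$$
Then $R_{i-1}\le s\sigma_i$ and $r_i\le s\tau_i$.

Let $\beta_i(v)=|B(v,r_i)|$. Build a net $N_i$ by scanning the nodes in non-increasing order of $\beta_i$, keeping a node if it is farther than $2r_i$ from all nodes already kept. The balls $B(w,r_i)$ with $w\in N_i$ are disjoint. Every node $v$ has a net point $w$ within distance $2r_i$ with $\beta_i(w)\ge\beta_i(v)$. Note that $N_0=V$.

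Fix an offset $\xi\in\{0,\dots,\tau_L-1\}$.

**Definition 2.** An *$i$-frame* consists of a start $(u,t)$ that reaches an end $(u',t')$, where $u,u'\in N_i$, $t<t'\le t+\tau_i$ and $t\equiv t'\equiv\xi\pmod{b^i}$. For $i=0$ we also require $t'=t+1$.

1. A *$0$-leg* is a $0$-frame. It *serves* the pair $(u,t)$.
2. An *$i$-route* is a possibly empty sequence of $i$-legs, in which the end of each leg reaches the start of the next. It may also have a prescribed start and end, subject to the same rule.
3. For $i\ge1$, an *$i$-leg* is an $i$-frame together with $b$ many $(i-1)$-routes from $(u,t)$ to $(u',t')$. Every $(i-1)$-leg in these routes must start at a node $w$ with
$$|B(w,R_{i-1})|\le n^{1/L}\min\{\beta_i(u),\beta_i(u')\}.\tag{1}$$

When applying $F$, we identify a leg or route with the set of pairs served by its $0$-legs. Condition (1) is needed only for the running time.

**Lemma 1.** *Every $L$-route $P$ yields a plan whose value at speed $s$ is at least $F(P)$.*

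*Proof.* A $0$-team is one UAV, and an $i$-team consists of $b$ many $(i-1)$-teams. One $L$-team executes $P$. An $i$-team flies as a single point between its $i$-legs. Within a leg, its $b$ subteams execute the $b$ routes. Thus every served pair is occupied. Moreover, at any moment, every $i$-team has been together at one node within the last $\lceil s\tau_i\rceil$ moves.

For $1\le i\le L$, give the first UAV of every $(i-1)$-team a *tail* of $\lceil s\tau_i\rceil$ further UAVs. They repeat its trajectory with delays $1,2,\dots,\lceil s\tau_i\rceil$. Within an $i$-team, each of these $b$ tails connects its leader to the node where the team last met. By induction on $i$, the fleet is connected after every move.

The number of UAVs used is at most
$$b^L+\sum_{i=1}^L b^{L-i+1}\cdot2s\,b^{i+2}\le b^{L+4}\le K.$$
Unused UAVs accompany any used one. □

**Algorithm 1.** Algorithm for the Mobile MCSC problem

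**Input:** $G$, $f_0,\dots,f_T$, $K$, $s$, $A$, $J$. **Output:** A plan.

```
procedure Leg(Φ, Y)                          // Φ is an i-frame
    if i = 0 then return Φ;
    for m = 1, ..., b do
        for each (i−1)-frame Φ' that satisfies (1), is reached from
                the start of Φ, and reaches the end of Φ do
            compute P' = Leg(Φ', Y) and give it weight F(P' | Y);
        let P_m be a maximum-weight route formed from these legs;
        Y = Y ∪ P_m;
    return (Φ, P_1, ..., P_b).

for each offset ξ do
    compute Leg(Φ, ∅) for every L-frame Φ within [−τ_L, T + τ_L];
    form a route of maximum value F from these legs;
return the plan of Lemma 1 for the best route found.
```

Each maximum-weight route is a longest path in an acyclic graph.

**Lemma 2.** *Algorithm 1 runs in polynomial time. Its output has value at least $F(P^*)/(L+1)$ for every offset and every $L$-route $P^*$ within $[-\tau_L,T+\tau_L]$.*

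*Proof.* We show by induction that, on an $i$-frame, Leg maximizes $F(\cdot\mid Y)$ within a factor $i+1$. This is clear for $i=0$.

For $i\ge1$, the legs of a route serve disjoint sets of slots. Hence each $P_m$ is an $i$-approximate route for the current marginal function. Let $P=\bigcup_mP_m$, and let $P^*_1,\dots,P^*_b$ form any leg on the same frame. By submodularity,
$$i\,F(P\mid Y)\ge\sum_mF(P_m^*\mid Y\cup P)\ge F\Big(\bigcup_mP_m^*\ \Big|\ Y\Big)-F(P\mid Y).$$
This completes the induction. The main loop loses nothing further.

For the running time, consider an $i$-frame with end nodes $u,u'$, and put $\beta=\min\{\beta_i(u),\beta_i(u')\}$. We claim that it generates at most
$$(2b^7n^{2/L})^i\,|B(u,R_i)|\,\beta^2$$
calls. This holds for $i=0$. For $i\ge1$, there are $b$ rounds and at most $b^6$ choices for the two times of a subframe.

Let $w,w'$ be the nodes of a subframe. For fixed $w$, the balls $B(w',r_{i-1})$ are disjoint subsets of $B(w,R_{i-1})$. Likewise, the balls $B(w,r_{i-1})$ are disjoint subsets of $B(u,R_i)$. By (1),
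$$\sum_{w,w'}|B(w,R_{i-1})|\,\beta_{i-1}(w)\beta_{i-1}(w')\le\sum_w|B(w,R_{i-1})|^2\beta_{i-1}(w)\le n^{2/L}\beta^2|B(u,R_i)|.$$
The claim follows by induction. An $L$-frame therefore generates at most $K^8n^5$ calls, each with polynomial overhead. There are polynomially many offsets and $L$-frames. □

### 3.2 Warm-Up: Logarithmic Speed

It remains to show that a good $L$-route exists. Fix an optimal plan at speed $1$, and keep it stationary outside $[0,T]$. Let $x_z(t)$ be the position of its UAV $z$ at slot $t$, and let $\pi_t$ be the distribution of $x_z(t)$ for uniformly random $z$.

**Lemma 3.** *For every slot $t$ and integer $\rho\le K$, each occupied node can be assigned a* center *within distance $2\rho$, so that every center has probability at least $\rho/K$ under $\pi_t$.*

*Proof.* Take a maximal set of occupied nodes at pairwise distance greater than $2\rho$, and assign each occupied node to a nearest one. If there is only one center, it has probability $1$. Otherwise, connectivity puts more than $\rho$ occupied nodes within distance $\rho$ of each center, and all of them are assigned to it. □

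An *$i$-window* is an interval $[t_0,t_1)$ of length $\tau_i$ with $t_0\equiv\xi\pmod{\tau_i}$. An *$i$-sample* for it is a finitely supported random $i$-route from $(y,t_0)$ to $(y',t_1)$, where $y\sim\pi_{t_0}$ and $y'\sim\pi_{t_1}$.

The $0$-legs of a sample carry labels. A $0$-leg at slot $t$ with label $z$ serves $(x_z(t),t)$, and we say that it *claims* $(z,t)$. Write $p_i=p_i(z,t)$ for the probability that the $i$-sample of the window containing $t$ claims $(z,t)$. The $0$-sample follows one uniformly random UAV, so $p_0=1/K$.

Suppose that the end node of one random route has the same distribution as the start node of the next. We *glue* them by drawing the second conditionally on its start node, and otherwise independently of the past. Each route keeps its own distribution.

In each analysis below, the offset determines a set of *safe* slots.

**Lemma 4.** *Suppose that every slot is safe for at least half of the offsets. Suppose also that, for every offset, there are $L$-samples with $p_L(z,t)\ge p$ for all $z$ and all safe $t$. Then Algorithm 1 is a $2(L+1)/p$-approximation.*

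*Proof.* Choose $\xi$ uniformly, and glue the samples of the $L$-windows that meet $[0,T]$. Each node of the optimal occupied set $S_t$ is served at slot $t$ with probability at least $p/2$.

Order $S_t$, and give each node its marginal value with respect to its predecessors. By submodularity, every subset of $S_t$ is worth at least the sum of these values. The expected value of the route is therefore at least $(p/2)OPT$. Apply Lemma 2. □

Each $i$-sample will be built from $b$ *members*, which are independent and identically distributed given some common data. Let $Q$ be the conditional probability that a member claims $(z,t)$. Then $p_i=\mathbb E[1-(1-Q)^b]$. If $Q\le\bar Q$ always holds, it follows that
$$(1-b\bar Q)\,b\,\mathbb EQ\le p_i\le b\,\mathbb EQ.\tag{2}$$

**Theorem 1.** *At speed $s=\lceil\log K\rceil$, the Mobile MCSC problem has a deterministic polynomial-time $O(\log^{11}K)$-approximation.*

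*Proof.* Take $A=s$ and $J=1$. Then $b=s^2$, $s\sigma_i=\tau_i$ and $L=O(\log K/\log\log K)$. Call a slot safe if, for every $1\le i\le L$, it avoids the first and last $20\sigma_i$ slots of its $i$-window. A slot is unsafe for at most a $40L/s\le1/2$ fraction of the offsets.

We construct $i$-samples with $d(y,y')\le\tau_i$, and with $p_i\le b^i/K$ at safe slots. Glue the $b$ many $(i-1)$-samples of an $i$-window $[t_0,t_1)$. Let $c$ be the center of the start node, from Lemma 3 with $\rho=\tau_{i-1}$. Draw $c$ first, and let each member draw the glued sequence conditionally on $c$.

All endpoints of the members' $(i-1)$-samples lie in $B(c,2\tau_i)$. Choose $g\in N_i$ with $d(g,c)\le2\tau_i+2r_i=8\tau_i$ whose $\beta_i$-value is at least that of every node in this ball. Then $g$ is within $10\sigma_i$ slots of flight from each of these endpoints.

Each member deletes its legs in the first and last $20\sigma_i$ slots. The remaining routes form one $i$-leg from $(g,t_0+10\sigma_i)$ to $(g,t_1-10\sigma_i)$. Condition (1) holds because each ball $B(w,R_{i-1})$ lies within distance $r_i$ of one of the endpoints above. Take $y$ and $y'$ from the first member.

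At a safe slot, $\mathbb EQ=p_{i-1}$ and $Q\le p_{i-1}K/\tau_{i-1}\le b^{-2}$. By (2), $p_i\le b^i/K$ and $p_L\ge(1-1/b)^Lb^L/K\ge b^{-5}/2$. Lemma 4 gives the ratio $O(Lb^5)=O(\log^{11}K)$. □

### 3.3 Performance Guarantee at Constant Speed

At constant speed, the regrouping above would waste a constant fraction of every window. We instead let members exchange roles frequently with nearby UAVs, and condition their random trajectories on meeting. The next lemma says that such conditioning disturbs only a few steps.

**Lemma 5.** *Let $e_1,\dots,e_k$ be finitely supported random variables, and let $\Sigma$ be a function of them with at most $M$ values. For the realized outcome, put*
$$\lambda_j=\frac{\Pr[e_j\mid e_{<j},\Sigma]}{\Pr[e_j\mid e_{<j}]},$$
*and call $j$* bad *if $\lambda_j>16$. The number $\mathcal B$ of bad indices satisfies $\mathbb E\,2^{\mathcal B}\le M$.*

*Proof.* We have $\prod_j\lambda_j=1/\Pr[\Sigma]$ and $\mathbb E[1/\lambda_j\mid e_{<j},\Sigma]\le1$. Also,
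$$2^{\mathbf 1[\lambda>16]}\lambda^{-1/2}\le(1+1/\lambda)/2\qquad\text{for all }\lambda>0.$$
Multiplying over $j$ and taking successive conditional expectations gives $\mathbb E[2^{\mathcal B}\mid\Sigma]\le\Pr[\Sigma]^{-1/2}$. Average over $\Sigma$. □

Fix a rational $s>1$. Hidden constants may depend on $s$. Set
$$\varepsilon=\min\{s-1,1\},\quad C=\lceil60s/\varepsilon\rceil,\quad A=4C\lceil\log K\rceil,\quad\ell=\log A,\quad J=\lceil(\log K/\ell)^{1/3}\rceil.$$
Then $J\le A$, $L+1\le A$ and $1+4L/A\le1+\varepsilon/2$.

Write $(t-\xi)\bmod\tau_L$ in base $A$ with exactly $\log_A\tau_L$ digits. Call $t$ safe if every digit lies in $[C,A-C-1]$. There are at most $\log K$ digits, so every slot is safe for at least half of the offsets.

For a pair $(z,t)$, put $\gamma_i=L\log_n|B(x_z(t),R_i)|$ and $\delta_i=\gamma_i-\gamma_{i-1}$. Then $\delta_i\ge0$ and $\sum_{i=1}^L\delta_i\le L$.

**Lemma 6.** *For large $K$, every offset and every $1\le i\le L$, there are $i$-samples with $d(y,y')\le(1+4i/A)\tau_i$ such that, for all $z$ and all safe $t$,*
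$$1/K\le p_i\le b^i/K\qquad\text{and}\qquad p_i\ge b\,p_{i-1}\exp\big(-O(\ell(1+\delta_i)/J)\big).$$

*Proof.* The distance bound and the first two inequalities hold for $0$-samples. We proceed by induction on $i$. Fix an $i$-window, and write $\sigma=\sigma_i$ and $\rho=\tau_{i-1}$. Divide the window into $k=A^J$ *steps* of $\sigma$ slots. A step is *safe* if it contains a safe slot.

**Part 1: the base path.** In each step, glue its $A$ many $(i-1)$-samples, and delete the legs of the first $C$ and the last $C$ of them. If the step is not safe, delete all its legs. No claim at a safe slot is lost.

Replace the start and end nodes of the step by their centers from Lemma 3, except at the two ends of the window. The result is still a route, since $2\rho+(1+\varepsilon/2)C\rho\le sC\rho-1$.

Glue these $k$ routes, and call them $e_1,\dots,e_k$. They form the *base path*, a Markov chain in which $e_j$ runs from a node $y_{j-1}$ to a node $y_j$. We have $y_0\sim\pi_{t_0}$, $y_k\sim\pi_{t_1}$ and
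$$d(y_{j-1},y_j)\le(1+4(i-1)/A)\sigma+4\rho=(1+4i/A)\sigma\le(1+\varepsilon/2)\sigma.\tag{3}$$

For $0<j<k$, each possible value of $y_j$ has probability at least $\rho/K$. The first step is not safe. Hence, for a safe slot $t$ in step $j$,
$$\Pr[e_j\text{ claims }(z,t)\mid e_{<j}]\le p_{i-1}K/\rho\le b^{-2}.\tag{4}$$

**Part 2: records.** The *class* of a node $v$ is $\lfloor L\log_n\beta_i(v)\rfloor\in\{0,\dots,L\}$. The class of a safe step is the class of its start node.

A safe step is a *record* if its class exceeds that of all earlier safe steps, or that of all later safe steps. Each class has at most two records. The first and last safe steps are records. The classes of the records rise to the maximum and then fall, so the following holds.

$(*)$ If a safe step is not a record, then the nearest record on each side has class at least as large.

Let $\Sigma$ list the indices and start nodes of the records. It has at most $M=(kK+1)^{2L+2}$ values. Define bad steps as in Lemma 5.

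**Part 3: pivots.** An *$a$-block* is an aligned run of $A^a$ steps. Choose $a\in\{0,\dots,J-1\}$ uniformly. Call the $a$-blocks *blocks* and the $(a+1)$-blocks *superblocks*. A block lasts $D=A^a\sigma$ slots. Independently of $a$, choose one of two modes.

*Normal mode* has probability $1-1/J$. Draw $\Sigma$, and let each member independently draw a base path conditionally on $\Sigma$. A member treats each superblock as follows.

- If it contains records, it is *shared*. Its *pivot step* is its record of largest class, the earliest one in case of a tie.
- Otherwise, if it contains bad safe steps, its pivot step is a uniformly random one of these.
- Otherwise it has no pivot.

The *pivot block* is the block containing the pivot step. Its *cap* is the largest class of a safe step in it.

*Reserve mode* has probability $1/J$. Draw one base path and give it to all members. Every superblock is shared. Its pivot block is uniform among its blocks other than the first and last $C$, and its pivot step is the first step of that block. The cap is uniform in $\{0,\dots,L\}$. These choices are independent of one another and of the path, and are common to all members.

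In both modes, each member's base path has the distribution of Part 1. Every pivot block is separated from both ends of its superblock by at least $C$ blocks.

**Part 4: the members' routes.** In a superblock without a pivot, a member follows its base path. In any other superblock, it discards its legs and proceeds as follows.

Let the pivot block be $I$, with start $(v,t')$ and cap $\chi$. Let $\mathcal E(I,v,\chi)$ be the event, in the whole experiment of Part 3, that $I$ is a pivot block of the first member with start node $v$ and cap $\chi$. The member independently draws a *fresh block* from the distribution of the first member's $(e_j)_{j\in I}$ given this event. It deletes the legs in fresh steps whose class exceeds $\chi$.

Let $v^*$ be the start node of the pivot step. By a fixed rule, choose a *hub* $g\in N_i$ with
$$d(g,v^*)\le4D+2r_i\le10sD$$
whose $\beta_i$-value is at least that of every node in $B(v^*,4D)$.

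From the start of the superblock, the member flies to $(g,t'-15D)$ and then to $(v,t')$. It executes the fresh block, flies to $(g,t'+16D)$, and rejoins its base path at the end of the superblock.

These flights are feasible. By (3), $d(v,v^*)\le2D$, and all nodes $y_j$ of the fresh block lie within $2D$ of $v$. Each of the two inner flights thus has length at most $14sD\le15sD-1$. For an outer flight, let $\Delta\ge CD$ be the time between $t'$ and the relevant end of the superblock. Its length is at most
$$(1+\varepsilon/2)\Delta+12sD\le s(\Delta-16D)-1,$$
because $\varepsilon\Delta/2\ge30sD$.

In a shared superblock, all members visit the same hub at the same two times. These times are congruent to $\xi$ modulo $b^i$. Cut all members' routes at these common visits. No leg precedes the first visit or follows the last: in normal mode the extreme safe steps are records, and in reserve mode every superblock is shared. Consecutive visits therefore define $i$-frames, each carrying $b$ routes, and together they contain all legs.

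We check (1). Suppose an $(i-1)$-leg starts at $w$, in a step with start node $\hat y$. Then $d(w,\hat y)\le2s\sigma$, so $B(w,R_{i-1})\subseteq B(\hat y,r_i)$. It suffices to show that the class of $\hat y$ is at most the classes of the two enclosing hubs.

- In a shared superblock, this holds because $\hat y\in B(v^*,4D)$.
- In an unshared superblock, the cap ensures that the class of $\hat y$ is at most that of some safe base step in the same superblock. By $(*)$, the nearest shared superblock on each side contains a record of at least this class. Its pivot step and its hub then also have at least this class.

We have built an $i$-route. Take its endpoints to be the first member's $y_0$ and $y_k$. It is an $i$-sample, and (3) gives the distance bound.

**Part 5: collisions.** Fix $z$ and a safe slot $t$, lying in step $j$. The common data are $a$, the mode, and either $\Sigma$ or all the reserve-mode choices. Given these data, the members are independent and identically distributed. A member can claim $(z,t)$ in two ways.

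First, $j$ may lie in a superblock without a pivot. Then $j$ is not bad, so (4) bounds the conditional probability of such a claim by $16b^{-2}$.

Second, $j$ may lie in a pivot block $I$. Reserve mode alone gives
$$\Pr[\mathcal E(I,v,\chi)]\ge\frac1{J^2A(L+1)}\cdot\frac\rho K\ge\frac{\rho}{A^4K}.$$
So the fresh block claims $(z,t)$ with probability at most $p_{i-1}A^4K/\rho\le A^4b^{-2}$.

Thus $Q\le\bar Q=2A^4b^{-2}$, and $b\bar Q\le1/J$ for large $K$.

**Part 6: retained claims.** Call step $j$ *retained* if it lies in a superblock without a pivot, or if it lies in a pivot block and its class is at most the cap. Jointly with $(I,v,\chi)$, a fresh block has the same distribution as the block that it replaces. Therefore
$$\mathbb EQ=\Pr[\text{the base path claims }(z,t)\text{ and }j\text{ is retained}]\le p_{i-1}.$$
Reserve mode alone gives
$$\mathbb EQ\ge\frac{p_{i-1}}{JA(L+1)}\ge A^{-3}p_{i-1}.\tag{5}$$

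For normal mode, fix a base path that claims $(z,t)$. Let $I_a$ be the $a$-block containing $j$. At scale $a$, step $j$ is lost only if the pivot step of $I_{a+1}$ lies outside $I_a$.

Consider first the scales at which this pivot is a record. These records are distinct, since the sets $I_{a+1}\setminus I_a$ are disjoint. By $(*)$, each has class at least that of $j$. The class of $j$ exceeds $\gamma_{i-1}-1$, since $B(x_z(t),R_{i-1})\subseteq B(y_{j-1},r_i)$. Every class in the window is at most $\gamma_i$, since all nodes $y_{j'}$ lie within $2s\tau_i$ of $x_z(t)$. Hence there are at most $2(\delta_i+2)$ such scales.

For the other scales, let $n_a$ count the bad safe steps in $I_a$. The probabilities of losing $j$ sum to at most
$$\sum_{a:\,n_{a+1}>0}\frac{n_{a+1}-n_a}{n_{a+1}}\le1+\ln(1+\mathcal B).$$
By Lemma 5, Jensen's inequality and $p_{i-1}\ge1/K$,
$$\mathbb E[\mathcal B\mid\text{the base path claims }(z,t)]\le\log(MK)=O(\log^2K).$$
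Applying Jensen's inequality again and averaging over $a$, we obtain
$$\mathbb EQ\ge\Big(1-\frac1J\Big)\Big(1-\frac{2\delta_i+O(\ell)}J\Big)p_{i-1}.\tag{6}$$

Now apply (2). It gives $p_i\le bp_{i-1}\le b^i/K$. Together with (5), it gives $p_i\ge bp_{i-1}/(2A^3)\ge1/K$. For the last inequality of the lemma, use (6) if $\delta_i\le J/8$, noting that $\ell=o(J)$. Otherwise use (5), noting that $2A^3=\exp(O(\ell\delta_i/J))$. □

**Theorem 2.** *For every fixed rational $s>1$, the Mobile MCSC problem has a deterministic polynomial-time approximation at speed $s$ with ratio*
$$\exp\big(O((\log K)^{1/3}(\log\log K)^{2/3})\big).$$

*Proof.* Multiply the bounds of Lemma 6 and use $\sum_i\delta_i\le L$. Since $L\le\log K/(J\ell)$ and $b^L/K\ge b^{-5}$, every safe slot satisfies
$$p_L\ge b^{-5}\exp(-O(\ell L/J))\ge\exp\big(-O(J\ell+\log K/J^2)\big).$$
Both terms in the exponent are $O((\log K)^{1/3}\ell^{2/3})$, and $\ell=O(\log\log K)$. Apply Lemma 4. □

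## 4 Hardness of the Mobile MCSC Problem

The auxiliary notation of this section is independent of Section 3.

A Label Cover instance is a bipartite graph with sides $U,W$, in which each edge, or *constraint*, lists the allowed pairs of labels for its endpoints. We use the following consequence of the PCP theorem and parallel repetition [9,15]. From a 3SAT formula of size $\nu$ and an integer $r$, one can construct in time $\nu^{O(r)}$ a biregular instance with two properties:

- If the formula is satisfiable, some labeling satisfies all constraints.
- Otherwise, every labeling satisfies at most a fraction $\delta=2^{-\Omega(r)}$ of them.

Let the integer $s$ be an upper bound on the algorithm's speed, so that at most $s$ moves occur per slot. Replace each vertex of $U$ by $|W|$ copies and each vertex of $W$ by $|U|$ copies, joining all copies of adjacent vertices. Then take $32s$ disjoint copies of the instance. Neither operation changes the optimum fraction. The instance is now $D$-regular, with $N\ge32s$ vertices per side and $m=ND$ constraints.

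A *triple* $(uw,a,a')$ is a constraint together with an allowed pair of labels.

### 4.1 The Construction

Let $L\ge1$ be an integer, and put
$$\kappa=8s,\qquad P=\kappa D\le m/4,\qquad K=4L\kappa m^L,\qquad\Pi_i=m^{i-1}.$$

**The graph.** A *spider* is a union of paths sharing one endpoint, its center. For each level $i\in\{1,\dots,L\}$, take two spiders:

- $Y_i$ has an *arm* of length $\kappa\Pi_i$ for each triple.
- $Z_i$ has a *ray* of length $P\Pi_i$ for each pair consisting of a Label Cover vertex and a label.

Let $G$ be the strong product of these $2L$ spiders. In one move, each coordinate can change by at most one edge.

**The targets.** The slots are $0,\dots,m^L-1$. At level $i$ they are divided into *periods* of $m^i$ slots, each consisting of $m$ *ticks* of $\Pi_i$ slots. Thus a tick of level $i>1$ is a period of level $i-1$.

In each period, a function $\phi_i(t)$ starts at $-P\Pi_i$, rises at unit rate to $P\Pi_i$, falls back at unit rate, and then waits. The *target* of a triple $(uw,a,a')$ is a node of $Y_i\times Z_i$. Its first coordinate is the tip of the triple's arm. Its second coordinate is at depth $|\phi_i(t)|$, on ray $(u,a)$ if $\phi_i(t)<0$ and on ray $(w,a')$ otherwise.

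A UAV is *on track* at level $i$ if its two level-$i$ coordinates form the current target of some triple, which is then unique. It *covers* the tuple of constraints $(e_1,\dots,e_L)$ if it is on track at every level $i$ with a triple over $e_i$.

**The utilities.** Name the first $2P$ ticks of each period $-P,\dots,-1,+1,\dots,+P$. In tick $\pm j$ of level $i$, we have $(j-1)\Pi_i\le|\phi_i|\le j\Pi_i$.

Give tick $\pm j$ weight $1/(2jH)$, where $H=\sum_{j\le P}1/j$, and give all other ticks weight $0$. Let $\omega(t)$ be the product of the weights of the $L$ ticks containing $t$. Then $\sum_t\omega(t)=1$.

Finally, $f_t(S)$ is $\omega(t)$ times the fraction of the $m^L$ tuples covered by $S$. This is a weighted coverage function.

**Lemma 7.** *If some labeling satisfies all constraints, then $OPT=1$.*

*Proof.* The labeling selects one triple per constraint and $2N$ rays in each $Z_i$. For a suffix $\mathbf c=(e_{i+1},\dots,e_L)$, define its *anchor* as the moving node that follows the selected targets of $\mathbf c$ at levels above $i$ and sits at the centers at all other levels. Place one UAV at the anchor of the empty suffix.

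For each $i\ge1$ and each such $\mathbf c$, extend its anchor in the level-$i$ coordinates as follows.

- Occupy the $2N$ selected rays, using $2\kappa m^i$ UAVs.
- For each constraint $e$, occupy the arm of its selected triple, with the $Z_i$-coordinate following that triple's target. This uses $\kappa m^i$ UAVs in total.

The tip of the arm for $e$ is the anchor of $(e,\mathbf c)$. Hence the fleet is connected, and it moves at speed $1$. The anchors of full tuples cover all tuples at all times. The number of UAVs used is $1+3L\kappa m^L\le K$, and the remaining ones accompany the first. □

### 4.2 Soundness and Hardness Guarantees

Fix a plan of speed at most $s$. Call a UAV *steady* in a level-$i$ period if the following holds for each sign and each $j\le P$: it is on track at level $i$ at some slot of a tick $\pm j'$ of that sign with $(1-\frac1{4s})j\le j'\le j$.

A UAV that is not steady misses at least $j/(4s)$ whole ticks of weight at least $1/(2jH)$ each, for some $j$. Their total weight is at least
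$$\eta=\frac1{8sH}.$$

**Lemma 8.** *Suppose that every labeling satisfies at most a fraction $\delta$ of the constraints. In any level-$i$ period, the tuples covered during tick $+1$ by steady UAVs form at most a fraction $33L\delta^{1/3}$ of all tuples.*

*Proof.* Write $\Pi=\Pi_i$. A steady UAV is on track in every tick $\pm j$ with $j<4s$. Its consecutive on-track slots in these ticks are at most $2s\Pi$ moves apart, whereas changing tips takes $2\kappa\Pi$ moves. So it uses a single triple $(uw,a,a')$ in all these ticks.

Now consider two consecutive on-track slots, the later one in tick $+j$ with $j\ge4s$. By steadiness at $j-1$, they are separated by at most
$$\big(2s+(j-1)/4\big)\Pi<(j-1)\Pi$$
moves. The UAV cannot pass through the center of $Z_i$ between them, so it stays on ray $(w,a')$.

By steadiness at $P$, it is at depth at least $(3P/4-1)\Pi$ at most $(P/4+s)\Pi$ moves before $\phi_i$ peaks. At the peak, it is therefore at depth at least $P\Pi/4$ on ray $(w,a')$. Symmetrically, at the start of the period it is at depth at least $P\Pi/4$ on ray $(u,a)$.

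Suppose that this UAV covers a tuple with suffix $\mathbf c=(e_{i+1},\dots,e_L)$ during tick $+1$. Put $a$ in a list $\mathcal L(\mathbf c,u)$ and $a'$ in a list $\mathcal L(\mathbf c,w)$. Throughout the period and for each $i'>i$, the UAV is on an arm over $e_{i'}$, at depth at least $(\kappa-s)m^i\ge P\Pi$.

At the peak, every node at distance less than $P\Pi/4$ from this UAV thus determines $(\mathbf c,w,a')$. Different list entries give disjoint balls. If there are at least two entries, connectivity puts at least $P\Pi/4$ UAVs in each ball. So the lists on side $W$ have total size at most
$$\frac{4K}{P\Pi}=16LNm^{L-i},$$
which is $16L$ per list on average. The start of the period gives the same bound on side $U$.

By regularity, at most a fraction $32L\delta^{1/3}$ of the pairs $(e_i,\mathbf c)$ have an endpoint whose list is longer than $\delta^{-1/3}$. For fixed $\mathbf c$, choose a uniformly random label from each nonempty list. A constraint with two short lists that contain an allowed pair is satisfied with probability at least $\delta^{2/3}$. Such constraints therefore form at most a fraction $\delta^{1/3}$. Every tuple in the statement falls under one of these two cases. □

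**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, and fix $\gamma\in(0,1)$. Even for weighted coverage functions, no deterministic quasi-polynomial-time algorithm for the Mobile MCSC problem achieves either of the following:*

1. *ratio $\exp((\log K)^{1/3-\gamma})$ at any fixed speed;*
2. *ratio $\exp((\log K)^{\gamma'})$ at speed $(\log K)^{1-\gamma}$, where $\gamma'>0$ is a suitable constant depending on $\gamma$.*

*Proof.* Suppose the formula is unsatisfiable. Call a UAV *caught* at slot $t$ if, for some $i$, the slot lies in tick $+1$ of a level-$i$ period in which that UAV is steady. By Lemma 8, caught UAVs contribute at most $33L^2\delta^{1/3}$ to the value.

Fix one UAV, and consider the slots at which it covers a tuple and is not caught. In every period of every level, these slots avoid ticks of total weight at least $\eta$. Indeed, they avoid tick $+1$ if the UAV is steady, and they avoid the missed ticks otherwise. By induction over the levels, their total $\omega$-weight is at most $(1-\eta)^L$.

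A UAV covers at most one tuple per slot. The value of the plan is therefore at most
$$33L^2\delta^{1/3}+Km^{-L}(1-\eta)^L.$$
Take $L=\lceil\ln(1/\delta)/\eta\rceil$. The bound becomes at most $33L^2\delta^{1/3}+32sL\delta$.

Choose $r=\lceil\log\nu\rceil^c$ for a constant integer $c$, and let $s\le r^{O(1)}$. Then
$$\log m=O(r^{1+1/c}),\qquad L=O(sr\log m),\qquad\log K=O(L\log m)=O(sr^{3+2/c}).$$
The instance, including its coverage functions, can be written in quasi-polynomial time. If the formula is satisfiable, $OPT=1$ by Lemma 7. Otherwise every plan has value $2^{-\Omega(r)}$ at every speed up to $s$.

For (1), keep $s$ constant and choose $c$ with $1/(3+2/c)>1/3-\gamma$.

For (2), take $c=2$ and $s=r^q$, where the integer $q$ satisfies $(q+4)(1-\gamma)<q$. Then $(\log K)^{1-\gamma}\le s$ for large $\nu$, and $\gamma'=1/(q+5)$ works.

In either case the algorithm would decide 3SAT in quasi-polynomial time. □

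**Theorem 4.** *Under the assumption of Theorem 3, no deterministic quasi-polynomial-time algorithm achieves ratio $\exp((\log K)^{1-\gamma})$ at speed $1$, for any fixed $\gamma\in(0,1)$.*

*Proof.* Take the construction with $L=s=1$, so that $K=32m$, and call its graph $G_0$. Repeat the targets and utilities for $\lceil1/\delta\rceil$ periods.

Form a new graph with one copy of $G_0$, called a layer, for each slot. Join node $v$ of layer $t$ to the nodes of layer $t+1$ that are equal or adjacent to $v$ in $G_0$, with one exception. If $v$ is the target of a triple at slot $t$, its only neighbor in layer $t+1$ is the next target of that triple. At slot $t$, only layer $t$ earns utility.

In the satisfiable case, the plan of Lemma 7 advances one layer per slot and has value $\lceil1/\delta\rceil$.

In the unsatisfiable case, take any plan of speed $1$. Its projection to $G_0$ is again a plan. A UAV that covers a constraint at two slots must advance one layer in every move between them, and so must follow one target throughout. Its covering slots therefore form an interval.

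In a period contained in this interval, the projected UAV is steady and always covers the same constraint. By Lemma 8, such UAVs earn at most $33\delta^{1/3}$ per period in total. Each UAV has at most two further periods in which it covers anything, and it earns at most $2/m$ in them. The total value is at most $33\delta^{1/3}\lceil1/\delta\rceil+64$.

The gap is $2^{\Omega(r)}$, while $\log K=O(r^{1+1/c})$. Choose $c$ large. □

## 5 Conclusion

Unless NP has quasi-polynomial-time algorithms, the best approximation ratio for Mobile MCSC on general graphs is $\exp((\log K)^{1/3\pm o(1)})$ at every fixed rational speed $s>1$. Polylogarithmic ratios become possible at speed $(\log K)^{1-o(1)}$ and not before. The algorithm has a large polynomial running time, and we have not evaluated it experimentally.

Our hard instances are not geometric, and their utilities are not $h$-hop submodular for small $h$. Whether either restriction permits a polylogarithmic ratio at constant speed remains open. Battery limits and utilities revealed online are also not treated here.
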